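# Approximability of Combinatorial Problems when Submodular Agents Communicate

Claude

*Autonomous unpublished manuscript*

**Abstract—** Shortest Path, Perfect Matching and Spanning Tree with multi-agent submodular costs are hard to approximate in the value oracle model. The known hard instances, however, have a single agent, who could simply announce the optimum. We ask how much of the hardness remains when every agent knows her own cost function, local computation is free, and the agents may exchange polynomially many bits. On simple graphs with $n$ vertices and any number $k\ge2$ of agents, we show that the best factor is $\Theta(\log n)$ for Spanning Tree, and $\sqrt n$ up to polylogarithmic factors for Shortest Path and Perfect Matching. The lower bounds hold for two agents with matroid rank functions. The upper bounds hold for all monotone subadditive costs, and cover directed paths and non-bipartite matchings.

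## 1. INTRODUCTION

Goel, Karande, Tripathi and Wang [6] introduced the following class of problems. There is a ground set $E$, a collection $C\subseteq 2^E$ of feasible solutions, and $k$ agents with normalized monotone submodular cost functions $f_1,\dots,f_k$. One must choose $S\in C$ and a partition $S_1,\dots,S_k$ of $S$ that minimize $\sum_i f_i(S_i)$. They proved polynomial lower bounds for three problems in which $E$ is the edge set of a simple graph $G$ on $n$ vertices:

- **Shortest Path:** $C$ consists of the paths between two given vertices $s$ and $t$.
- **Perfect Matching:** $C$ consists of the perfect matchings of $G$.
- **Spanning Tree:** $C$ consists of the spanning trees of $G$.

Each of these lower bounds hides a cheap solution inside one cost function, where value queries cannot find it. The bounds therefore measure the difficulty of searching one agent's costs. They do not measure the difficulty of coordinating several agents. We isolate the second difficulty by asking:

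*If every agent knows her own function, how good a solution can the agents find with polynomial communication?*

**Table I. RESULTS**

| | Value oracle [6] | Communication: lower bound | Communication: upper bound |
|---|---|---|---|
| Shortest Path | $n^{2/3}$ | $\Omega(\sqrt n/\log^2 n)$ | $2\sqrt n$ |
| Perfect Matching | $n$ | $\Omega(\sqrt n/\log^2 n)$ | $O(\sqrt n\log^4 n)$ |
| Spanning Tree | $n$ | $\Omega(\log n)$ | $1+\ln n$ |

Graphs in the table are undirected. The value oracle entries are shown in [6] to be tight up to $n^\epsilon$.

### 1.1. Motivation and Applications

The motivating example of [6] is a network built by several service providers. A provider can optimize over her own costs, but she does not know which of her cheap bundles fit together with those of the others. A communication lower bound captures this obstacle. It applies to value queries, demand queries and every other way of eliciting bids. An upper bound shows how much can be gained by asking richer questions than value queries.

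### 1.2. Our Results

Table I lists our bounds, which hold for every $k\ge2$. Perfect Matching and Spanning Tree look alike under value queries but are far apart under communication. Perfect Matching becomes about as hard as Shortest Path. The bounds for Perfect Matching also hold for directed Shortest Path.

The lower bounds apply to randomized protocols and already to two matroid rank functions. The protocols are deterministic and use only monotonicity and subadditivity. They are efficient in communication, and we make no claim about running time.

The main technical result is Theorem 4.3. It rounds a fractional perfect matching that is given as a combination of partial matchings, each of which must be bought whole. Its proof minimizes a nonconvex potential and uses oblivious routing to show that a minimizer cannot be very fractional.

### 1.3. Related Work

A value oracle algorithm can be simulated by a protocol. To our knowledge, the exponents in the first column of Table I were the best known for general submodular costs under polynomial communication. Exchanging the sketches of Goemans et al. [8] loses about $\sqrt{|E|}$, which does not help on dense graphs. Santiago and Shepherd [18] relate multi-agent to single-agent minimization in the oracle model.

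Communication bounds are well studied for welfare maximization [16], [3]. Nisan [15] proved a logarithmic bound for two-party set cover, and our spanning tree instance adapts his random partitions to submodular costs. The matroids in our lower bounds are those of Balcan and Harvey [2]. The level graph in Section 3 is that of [6] with different dimensions.

Our two greedy protocols adapt known algorithms. The one for trees is Wolsey's [20], and a version for discounted price functions appears in [7]. The one for undirected paths follows the $O(\sqrt n)$ algorithm of Hassin, Monnot and Segev [10] for paths with few labels. Perfect matching with few labels has also been studied [14], but we know of no comparable upper bound for it.

Wajc [19] samples matchings from an edge colouring to preserve the size of a fractional matching approximately, whereas we need an exactly perfect matching. Our rounding uses uncrossing [5], expander decomposition [13] and Räcke's trees [17]. Random reweighting followed by a correction of the degrees is familiar from Eulerian sparsification, for example [11].

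## 2. PRELIMINARIES: COMMUNICATION LOWER BOUNDS

The graph is public and has a feasible solution. Only agent $i$ knows $f_i$, whose values are $W$-bit nonnegative integers. The agents write on a common blackboard, which must finally specify a solution and its partition. A protocol is *efficient* if it writes $\mathrm{poly}(n,k,W)$ bits. A randomized protocol must achieve its factor with probability at least $2/3$. We write OPT for the optimal cost and $\log$ for $\log_2$.

Our protocols *buy* sets $S$ from agents $i$ at price $f_i(S)$. In particular, a single edge can be bought at price $w(e)=\min_i f_i(\{e\})$. The sum of the prices is the *bill*. If the bought edges contain a feasible solution, we assign each of its edges to an agent who sold it. By monotonicity and subadditivity, the resulting cost is at most the bill. Every edge of an optimal solution has $w(e)\le \mathrm{OPT}$.

For the lower bounds we hide many cheap half-solutions in each of two functions. Fix an integer $\tau\ge1$ and a multiple $\beta\ge8$ of 4, and put
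$$N=2^{\beta/4},\qquad \mu=\beta\tau/2 .$$
For edge sets $A_1,\dots,A_N$ and $J\subseteq[N]$, let $A(J)=\bigcup_{j\in J}A_j$ and $\mathrm{ov}(J)=\sum_{j\in J}|A_j|-|A(J)|$. Call the family *sparse* if $\mathrm{ov}(J)\le\beta|J|/2$ whenever $|J|\le2\tau$. The next lemma is a form of the construction in [2], and is proved in the appendix.

**Lemma 2.1.** *For a sparse family and any $X\subseteq[N]$, the following is a matroid rank function:*
$$f_{A,X}(S)=\min\Big\{\mu,\ \min_{J\subseteq X,\ |J|\le\tau}\big(\beta|J|-\mathrm{ov}(J)+|S\setminus A(J)|\big)\Big\}.$$

**Lemma 2.2.** *Let $E_1,\dots,E_L$ be disjoint, and let $A_1,\dots,A_N$ be random subsets of their union. Suppose that the sets $A_j\cap E_\ell$ are mutually independent, have at most one element, and contain any given edge with probability at most $\beta/(44\tau L)$. Then the family is sparse with probability at least $62/63$.*

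*Proof:* Fix $J$ of size $r\le2\tau$ and reveal its $rL$ sets $A_j\cap E_\ell$ in order. Each repeats an earlier edge with conditional probability at most $\beta/(22L)$, and $\mathrm{ov}(J)$ counts the repeats. Hence
$$\Pr[\mathrm{ov}(J)\ge\beta r/2]\le\binom{rL}{\beta r/2}\Big(\frac{\beta}{22L}\Big)^{\beta r/2}\le(e/11)^{\beta r/2}\le2^{-\beta r}.$$
The union bound gives $\sum_{r\ge1}N^r2^{-\beta r}\le1/63$. ∎

Call a pair $(J,K)$ of subsets of $[N]$ *admissible* if $J\cap K=\emptyset$ and $|J|+|K|\le\tau$. There are at most $(2N+1)^\tau\le2^{\beta\tau/2}$ such pairs.

**Lemma 2.3.** *Let $(A_j)$ and $(B_j)$ be sparse families, and let $Z$ be a set of further edges, called free. Suppose that:*

1. *for every $j$, some feasible solution has at most two edges outside $A_j\cup B_j\cup Z$;*
2. *for every admissible $(J,K)$, every feasible solution has at least $\mu$ edges outside $A(J)\cup B(K)\cup Z$.*

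*Then any randomized protocol with factor $\tau/6$ for two agents with matroid rank functions uses $\Omega(N)-O(\log\mu)$ bits.*

*Proof:* Given $X,Y\subseteq[N]$, let $f_1(S)=f_{A,X}(S\setminus Z)$ and $f_2(S)=f_{B,Y}(S\setminus Z)$. If some $j$ lies in $X\cap Y$, the first condition gives $\mathrm{OPT}\le2\beta+2<3\beta$. The protocol then finds a solution of cost less than $\mu$.

Suppose instead that $X\cap Y=\emptyset$ and that a solution $(S_1,S_2)$ costs less than $\mu$. By sparsity, there are $J\subseteq X$ and $K\subseteq Y$ with
$$\tfrac\beta2(|J|+|K|)+|S_1\setminus(Z\cup A(J))|+|S_2\setminus(Z\cup B(K))|<\mu .$$
Then $(J,K)$ is admissible and the second condition fails.

So the agents can decide whether $X\cap Y=\emptyset$ by running the protocol and announcing the costs of their shares. Deciding this takes $\Omega(N)$ bits, even with randomization [12]. ∎

The bound extends to $k>2$ by letting the other agents charge $\mu$ for every nonempty set.

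## 3. SHORTEST PATH

We first prove the lower bound and then give a greedy protocol. In the hard instance, the two agents supply alternate edges of many random paths. The point to check is that halves of different paths cannot be spliced together cheaply.

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Let $n$ be large and let $\beta\in[\log n,\sqrt n]$ be a multiple of 4. Any randomized protocol for Shortest Path with factor $c\sqrt{n/\beta}/\log n$ uses $2^{\Omega(\beta)}$ bits. This holds for two agents with matroid rank functions, both in undirected graphs and in directed acyclic graphs.*

Taking $\beta\approx\log^2n$ gives the entry in Table I. Taking $\beta\approx n^\epsilon$ shows that factor $n^{1/2-\epsilon}$ requires $2^{\Omega(n^\epsilon)}$ bits, for fixed $0<\epsilon<1/2$.

*Proof:* Put $b=\lceil\log\tau\rceil+5$, $L=\beta\tau b$ and $D=4\tau b$. The graph has levels $V_0,\dots,V_L$, each with $D$ vertices. *Layer* $\ell$ is the complete bipartite graph between $V_{\ell-1}$ and $V_\ell$. Join $s$ to all of $V_0$ and $t$ to all of $V_L$. There are $O(\beta\tau^2b^2)$ vertices. We can therefore choose $\tau=\Theta(\sqrt{n/\beta}/\log n)$ so that there are at most $n$, and pad with leaves at $s$.

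For $j\in[N]$ and $0\le\ell\le L$, choose $v_j(\ell)\in V_\ell$ uniformly and independently. Let $A_j$ consist of the edges $v_j(\ell-1)v_j(\ell)$ with $\ell$ odd, and $B_j$ of those with $\ell$ even. The first condition of Lemma 2.3 holds with $Z=\emptyset$. Since $1/D^2\le\beta/(44\tau L)$, Lemma 2.2 applies to each family.

Fix an admissible pair $(J,K)$. Regard $H=A(J)\cup B(K)$ as a list of random edges indexed by pairs $(j,\ell)$. Since $J$ and $K$ are disjoint, no variable $v_j(\ell)$ occurs in two entries. The entries are thus independent, each is uniform in its layer, and each layer has at most $\tau$ of them.

Divide the layers into $\beta\tau$ blocks of $b$ consecutive layers. Call a block *open* if the edges of $H$ in it contain a path from its first level to its last. Such a path begins with $b$ distinct entries. There are at most $\tau$ choices for the first. At each later step there are at most $2\tau$ unused entries in the two adjacent layers, and each contains the current endpoint with probability $1/D$. So a block is open with probability at most
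$$\tau(2\tau/D)^{b-1}\le\tau2^{1-b}\le1/16 .$$

Different blocks are independent. The probability that at least half of them are open is therefore at most $2^{\beta\tau}16^{-\beta\tau/2}=2^{-\beta\tau}$. By the union bound, with probability at least $15/16$, every admissible pair leaves at least $\mu$ blocks that are not open.

Every $s$–$t$ path contains, for each block, a subpath inside that block from its first level to its last. It therefore has at least $\mu$ edges outside $H$. Since $2/63+1/16<1$, some outcome satisfies all the hypotheses of Lemma 2.3. They remain true if all edges are directed from $s$ towards $t$. ∎

**Theorem 3.2.** *For undirected Shortest Path with monotone subadditive costs, there is an efficient deterministic protocol with factor $2\sqrt n$.*

*Proof:* The protocol maintains the set $H$ of bought edges, initially empty. Let $\mathrm{gain}(S)$ be the decrease in the number of components of $(V,H)$ when $S$ is added. This function is subadditive. Each phase has two steps.

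**Completion Step:** Find a shortest $s$–$t$ path when edges of $H$ have length 0 and other edges have length $w(e)$. Record it as a candidate, whose bill is its length plus the amount spent on $H$.

**Purchase Step:** Stop if no set has positive gain. Otherwise each agent $i$ announces a set of positive gain that minimizes $f_i(S)/\mathrm{gain}(S)$, together with its price. The offer of smallest ratio is added to $H$.

There are at most $n$ phases. We output the candidate with the smallest bill.

**Analysis:** If $\mathrm{OPT}=0$, the first candidate has bill 0. Otherwise consider the first phase in which $\mathrm{gain}(S)\le\sqrt n\,f_i(S)/\mathrm{OPT}$ for all $i$ and $S$. It exists because the last phase has this property. Earlier purchases cost less than $\mathrm{OPT}/\sqrt n$ per unit of gain, and hence at most $\sqrt n\,\mathrm{OPT}$ in total.

Summing over the agents' shares shows that the optimal path has gain at most $\sqrt n$ in this phase. So at most $\sqrt n$ of its edges connect $s$ to $t$ together with $H$. Each has $w(e)\le\mathrm{OPT}$, and the bill of this candidate is at most $2\sqrt n\,\mathrm{OPT}$. ∎

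## 4. PERFECT MATCHING

We use the standard reduction from directed paths to matchings. Given a digraph, delete the arcs entering $s$ or leaving $t$. Create a vertex $v^+$ for each $v\ne t$ and a vertex $v^-$ for each $v\ne s$. Replace each arc $uv$ by an edge $u^+v^-$, and add a free edge $v^+v^-$ for each $v\neq s,t$.

The non-free edges of a perfect matching form an $s$–$t$ path and possibly some cycles. Conversely, every $s$–$t$ path extends to a perfect matching by free edges. By monotonicity the reduction preserves approximation factors, so Theorem 3.1 gives the following.

**Theorem 4.1.** *For large even $n$, the bound of Theorem 3.1 holds, with a smaller constant $c$, for Perfect Matching in bipartite graphs with two matroid rank functions.*

The rest of the section proves a nearly matching upper bound.

**Theorem 4.2.** *For monotone subadditive costs, there is an efficient deterministic protocol with factor $O(\sqrt n\log^4n)$ for Perfect Matching in general graphs, and hence also for directed Shortest Path.*

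### 4.1. The protocol

Let $\chi_M$ be the indicator vector of $M$, and let $\mathrm{PM}(G)$ be the convex hull of the indicator vectors of perfect matchings. The protocol rests on the following rounding theorem.

**Theorem 4.3.** *Let $G$ have $n\ge4$ vertices. Let $M_1,\dots,M_r$, with $r\le n^2$, be matchings with costs $c_j\ge0$, and suppose that $\sum_j\lambda_j\chi_{M_j}\in\mathrm{PM}(G)$ for some $\lambda\geq0$. For every $0<\delta\le1$, there are $I\subseteq[r]$ and a perfect matching $Q$ with*
$$\sum_{j\in I}c_j+\Big|Q\setminus\bigcup_{j\in I}M_j\Big|\ \le\ \frac{16}\delta\sum_jc_j\lambda_j+1+O(\delta n\log^8n).$$

*Proof of Theorem 4.2:* The agents announce their singleton costs. As in the pruning of [6], we run one phase for each value $\theta$ taken by $w$, and output the candidate with the smallest bill.

**Pruning Step:** Delete the edges with $w(e)>\theta$. Abandon the phase if no perfect matching remains.

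**LP Step:** Solve the following program, where $M$ ranges over the matchings and $Q$ over the perfect matchings of the pruned graph:
$$\min\sum_{i,M}\lambda_{i,M}f_i(M)\quad\text{s.t.}\quad\sum_{i,M}\lambda_{i,M}\chi_M=\sum_Q\nu_Q\chi_Q,\quad\sum_Q\nu_Q=1,\quad\lambda,\nu\ge0 .$$
The dual maximizes $z$ over $(\pi,z)\in\mathbb R^E\times\mathbb R$, subject to $z\le\pi(Q)$ and $\pi(M)\le f_i(M)$. Constraints of the first kind are public. Agent $i$ can announce a violated constraint of the second kind. So the agents can run the ellipsoid method together and obtain a basic optimal primal solution from polynomially many announcements [9]. It has at most $|E|+1\le n^2$ nonzero variables.

**Search Step:** The matchings in the support and their prices are now public. Find, by exhaustive search, the cheapest way to buy some of them and some single edges of the pruned graph so as to obtain a perfect matching.

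**Analysis:** Let $\theta\le\mathrm{OPT}$ be the largest value of $w$ on an optimal matching. In this phase the LP has value at most OPT. If $\theta=0$, single edges give bill 0. Otherwise apply Theorem 4.3 to the support, with the prices divided by $\theta$. The bill is at most
$$16\,\mathrm{OPT}/\delta+\theta\big(1+O(\delta n\log^8n)\big).$$
Take $\delta=1/(\sqrt n\log^4n)$. ∎

### 4.2. Moving inside the matching polytope

We need to rescale the matchings $M_j$ almost independently without leaving $\mathrm{PM}(G)$. The first lemma reduces this task to preserving degrees in a bipartite graph. The second shows how to preserve those degrees.

Write $\partial S$ for the set of edges leaving $S$. By Edmonds' theorem [4], $\mathrm{PM}(G)$ is defined by $x\ge0$, $x(\partial\{v\})=1$ for all $v$, and $x(\partial S)\ge1$ for all $S$ of odd size. An odd set is *tight* for $x$ if $x(\partial S)=1$.

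**Lemma 4.4.** *For every $x\in\mathrm{PM}(G)$ there are pairs $(P_i,P_i')$ of disjoint vertex sets, with $\sum_i(|P_i|+|P_i'|)\le2n\log n$, such that:*

1. *every edge joins $P_i$ to $P_i'$ for exactly one $i$;*
2. *if $d\in\mathbb R^E$ vanishes outside the support of $x$ and, for all $i$ and $v$, sums to zero over the $P_i$–$P_i'$ edges at $v$, then $x+\eta d\in\mathrm{PM}(G)$ for all sufficiently small $|\eta|$.*

*Proof:* Let $\mathcal L$ be a maximal laminar family of tight sets. It contains all singletons. Extend it to a laminar family that forms a binary tree with root $V$.

Given $U\subseteq V$ with $|U|\ge2$, descend from the root, always entering a child that contains at least half of the current vertices of $U$. Stop at the first set $T$ with $|T\cap U|\le2|U|/3$. Then $|T\cap U|>|U|/3$. Record the pair $(U\cap T,\,U\setminus T)$ and recurse on both sides, starting from $U=V$. Any two vertices are separated exactly once, and each vertex belongs to at most $\log_{3/2}n\le2\log n$ pairs.

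Let $d$ be as in the second statement and let $S\in\mathcal L$. By laminarity, every recorded pair has a side that is contained in $S$ or disjoint from $S$. The edges of that pair in $\partial S$ are then exactly those incident to a certain subset of the other side, so $d$ sums to zero on them. Hence $d(\partial S)=0$ for all $S\in\mathcal L$.

By uncrossing (Lemma A.1), $d(\partial S)=0$ for every tight set $S$. So moving along $d$ preserves every constraint that holds with equality at $x$. ∎

We use Räcke's theorem [17] in the following form (see also [1]). Let a connected graph on a vertex set $U$, with $|U|\le n'$, have positive capacities $m$. Then there is a distribution over trees $T$ on $U$, not necessarily subgraphs, in which each tree edge $yz$ is assigned a $y$–$z$ path $R_{yz}$ of the graph, such that every graph edge $a$ satisfies
$$\mathbb E_T\sum_{yz\in T:\ a\in R_{yz}}m(\partial C_{yz})\le\rho\,m_a,\qquad\rho=O(\log n').\tag{1}$$
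Here $C_{yz}$ is the component of $T-yz$ containing $y$. Parallel edges are allowed: merge them, and let each path choose among them in proportion to capacity.

**Lemma 4.5.** *Let a bipartite multigraph on $n'$ vertices have its edges partitioned into matchings $\tilde M_j$, with masses $0<m_a\le\delta$. For every $\kappa>0$ there are an edge set $F$, and vectors $u_j$ on the edges that vanish on $F$, such that:*

1. *$m(F)\le\kappa\delta n'\log n'$;*
2. *$\sum_ju_j(a)^2\le\rho^2/\kappa$ for every edge $a$;*
3. *for every $j$, the numbers $m_a\big(\mathbf 1[a\in\tilde M_j\setminus F]-u_j(a)\big)$ sum to zero at every vertex.*

*Proof:* Start with all vertices in one part, and write $\partial_U$ for cuts in the subgraph induced by a part $U$. While some part $U$ has a subset $C$ with $|C|\le|U|/2$ and $m(\partial_UC)<\kappa\delta|C|$, split $U$ along $C$ and put the cut edges in $F$. Charge $\kappa\delta$ to each vertex of $C$. A vertex is charged at most $\log n'$ times, which proves the first statement.

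Fix a final part $U$ with at least two vertices. It is connected. Orient all edges from one side of the bipartition to the other. For $C\subseteq U$, let $b_j(C)$ be the mass of the edges of $\tilde M_j$ inside $U$ that leave $C$, minus the mass of those that enter $C$. This is additive in $C$, and $b_j(U)=0$. Since the $\tilde M_j$ are disjoint matchings,
$$|b_j(C)|\le\delta\min\{|C|,|U\setminus C|\}\le\frac{m(\partial_UC)}\kappa,\qquad\sum_j|b_j(C)|\le m(\partial_UC).\tag{2}$$

Take Räcke's distribution for $U$. For each tree edge $yz$, send $b_j(C_{yz})$ units of flow from $y$ to $z$ along $R_{yz}$, and average over the trees. The resulting signed flow $\psi_j$ has net outflow $b_j(\{v\})$ at every $v\in U$. By (1) and (2),
$$|\psi_j(a)|\le\rho m_a/\kappa,\qquad\sum_j|\psi_j(a)|\le\rho m_a .$$
Put $u_j(a)=\psi_j(a)/m_a$. Multiplying the two bounds proves the second statement.

The vector in the third statement is the difference of two flows with equal net outflows. All edges at a vertex point the same way, so its entries sum to zero there. ∎

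### 4.3. Proof of the rounding theorem

A *state* is a tuple $m=(m_0,m_1,\dots,m_r)$ of nonnegative vectors on $E$ whose sum lies in $\mathrm{PM}(G)$, where $m_j$ is supported on $M_j$ for $j\ge1$. The vector $m_0$ stands for edges bought singly. The states form a compact set. Put $q=\log n$ and $p=1-1/q\ge1/2$, and define the continuous potential
$$\Phi_\delta(m)=\|m_0\|_1+\sum_{j=1}^r\varphi_j,\qquad\varphi_j=c_j\min\big\{1,(\|m_j\|_q/\delta)^p\big\}.$$
Call an index $j\geq 1$ *small* if $0<\|m_j\|_q<\delta$. These are the matchings that are used but only partly paid for.

**Lemma 4.6.** *For every $\delta>0$, a state minimizing $\Phi_\delta$ satisfies $\sum_{j\text{ small}}\varphi_j\le\Lambda\delta$, where $\Lambda=O(n\log^8n)$ depends only on $n$.*

*Proof:* A *copy* is a pair $a=(j,e)$ with $j$ small and $m_a:=m_j(e)>0$. Let $\tilde M_j$ be the set of copies with index $j$. The weights $\omega_a=m_a^q/\|m_j\|_q^q$ form a probability distribution on $\tilde M_j$. Denote its mean and variance by $\mathbb E_j$ and $\mathrm{Var}_j$.

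**First-order condition.** The derivative of $\varphi_j$ with respect to $m_a$ is $p\varphi_j\omega_a/m_a$. Moving a little mass from $m_j(e)$ to $m_0(e)$ gives another state, and so cannot lower the potential. Therefore
$$p\,\varphi_j\,\omega_a\le m_a\qquad\text{for all }a\in\tilde M_j.\tag{3}$$

**A random perturbation.** Apply Lemma 4.4 to $x=\sum_{j\ge0}m_j$. Form a bipartite multigraph with a vertex $(i,v)$ for each $v\in P_i\cup P_i'$. The copy $(j,vv')$ joins $(i,v)$ to $(i,v')$, where $i$ is the pair separating $v$ from $v'$. This multigraph has $n'\le2n\log n$ vertices, each $\tilde M_j$ is a matching in it, and all masses are less than $\delta$. Apply Lemma 4.5 with $\kappa=4q^2\rho^2$.

Choose independent uniform signs $\sigma_j$ and put
$$g_a=\sum_{j\text{ small}}\sigma_j\big(\mathbf 1[a\in\tilde M_j\setminus F]-u_j(a)\big).$$
Replace the mass $m_a$ of every copy by $m_a(1+\eta g_a)$. By the last statements of Lemmas 4.5 and 4.4, the result is a state for all sufficiently small $|\eta|$, of either sign. Small indices remain small, and the other terms of the potential do not change.

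**Second-order condition.** The term $\varphi_j$ becomes $\varphi_j\cdot\big(\mathbb E_j(1+\eta g)^q\big)^{p/q}$. Its second derivative at $\eta=0$ is
$$p\varphi_j\Big[(q-1)\mathrm{Var}_j(g)-\tfrac1q(\mathbb E_jg)^2\Big].\tag{4}$$
On $\tilde M_j$ write $g=\sigma_j+h$. Then $\mathrm{Var}_j(g)\le\mathbb E_jh^2$. Moreover $(\mathbb E_jg)^2\ge\frac12-\mathbb E_jh^2$, because $1=\sigma_j^2\le2(\mathbb E_jg)^2+2(\mathbb E_jh)^2$. So (4) is at most
$$p\varphi_j\Big[q\,\mathbb E_jh^2-\tfrac1{2q}\Big].$$

If $a\in F$, then $h_a^2=1$. Otherwise $h_a=-\sum_{j'}\sigma_{j'}u_{j'}(a)$, whose square has expectation at most $\rho^2/\kappa=1/(4q^2)$ over the signs. At a minimizer, the sum of (4) over small $j$ is nonnegative for every choice of signs. Averaging over the signs gives
$$0\le\sum_{j\text{ small}}p\varphi_j\Big[q\sum_{a\in\tilde M_j\cap F}\omega_a-\frac1{4q}\Big].$$
Together with (3), this yields
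$$p\sum_{j\text{ small}}\varphi_j\le4q^2\,m(F)\le16q^4\rho^2\,\delta n'\log n'=O(\delta n\log^8n).\qquad∎$$

*Proof of Theorem 4.3:* Let $\Phi^*(\delta)$ be the minimum of $\Phi_\delta$. To bound it, set $m_j=\lambda_j\chi_{M_j}$ when $\lambda_j\ge n^{-3}$. Put the remaining terms $\lambda_j\chi_{M_j}$ into $m_0$, so that $\|m_0\|_1\le1$. Since $n^{1/q}=2$, each retained index has $\|m_j\|_q\le2\lambda_j$ and
$$(2\lambda_j/\delta)^p=(2\lambda_j/\delta)\big(\delta/(2\lambda_j)\big)^{1/q}\le16\lambda_j/\delta .$$
Thus $\Phi^*(\delta)\le1+(16/\delta)\sum_jc_j\lambda_j$.

Now halve $\delta$ while keeping a minimizer fixed. The terms of small indices at most double, and all other terms are unchanged. Lemma 4.6 gives $\Phi^*(\delta/2)\le\Phi^*(\delta)+\Lambda\delta$. Repeating this,
$$\Phi^*(2^{-\ell}\delta)\le\Phi^*(\delta)+2\Lambda\delta\qquad\text{for all }\ell\geq0 .$$

Take minimizers for these scales, and a subsequence converging to a state $\bar m$. Let $I=\{j\ge1:\bar m_j\ne0\}$. For $j\in I$, the term $\varphi_j$ eventually equals $c_j$ along the subsequence. Hence
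$$\|\bar m_0\|_1+\sum_{j\in I}c_j\le\Phi^*(\delta)+2\Lambda\delta .$$
The vector $\sum_{j\ge0}\bar m_j$ is a convex combination of perfect matchings, and its mass outside $\bigcup_{j\in I}M_j$ is at most $\|\bar m_0\|_1$. One of these perfect matchings therefore has at most $\|\bar m_0\|_1$ edges outside that union. ∎

## 5. SPANNING TREE

Here communication removes the polynomial hardness altogether, but a logarithmic factor remains even for two agents. The instance encodes a set cover problem in which each item can be covered by many different edges. This freedom makes the planted families sparse.

**Theorem 5.1.** *For large $n$, any randomized protocol for Spanning Tree with factor $\frac1{16}\log n$ uses $2^{\Omega(n^{2/5})}$ bits, even for two agents with matroid rank functions.*

*Proof:* Put $\tau=\lfloor\frac25\log n\rfloor$, $\beta=2^\tau$ and $L=8\beta\tau2^\tau=o(n)$. The graph has $L$ *items* and $n-L$ *hubs*. The hubs are joined by a path $Z$ of free edges, and every item is adjacent to every hub.

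Independently for each $j\in[N]$ and each item, choose a uniform edge at that item, and put it in $A_j$ or $B_j$ according to a fair coin. Then $A_j\cup B_j\cup Z$ is a spanning tree. Since $n-L\ge44\tau L/\beta$ for large $n$, Lemma 2.2 applies to both families.

Fix an admissible pair $(J,K)$. Each item is missed by $A(J)\cup B(K)$ independently with probability at least $2^{-\tau}$. So at least $8\beta\tau$ items are missed in expectation. By the Chernoff bound, fewer than $4\beta\tau$ are missed with probability at most $e^{-\beta\tau}$. With probability at least $15/16$, therefore, every admissible pair misses at least $\mu$ items.

A spanning tree needs a separate non-free edge at each missed item. So Lemma 2.3 applies, and $\tau/6\ge\frac1{16}\log n$ for large $n$. ∎

**Theorem 5.2.** *For Spanning Tree with monotone subadditive costs, there is an efficient deterministic protocol with factor $1+\ln n$.*

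*Proof:* Repeat the Purchase Step of Theorem 3.2 until $(V,H)$ is connected. When there are $\ell+1$ components, the agents' shares of an optimal tree have gains summing to at least $\ell$. The accepted offer therefore costs at most $\mathrm{OPT}/\ell$ per unit of gain. The bill is at most $\sum_{\ell=1}^{n-1}\mathrm{OPT}/\ell\le(1+\ln n)\mathrm{OPT}$. ∎

## 6. DISCUSSION

For all three problems, two agents with matroid rank functions are as hard to coordinate as any number of agents with subadditive costs, up to polylogarithmic factors. The exact power of the logarithm for paths and matchings remains open.

Our proof of Theorem 4.3 is existential. A polynomial-time version would give a $\sqrt n\,\mathrm{polylog}(n)$ approximation algorithm for perfect matching with the fewest labels.

We have not treated Vertex Cover, the fourth problem of [6], where value queries already achieve $O(\log n)$. We do not know whether communication improves that factor for many submodular agents.

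## APPENDIX

*Proof of Lemma 2.1:* Write $f=f_{A,X}$ and
$$h(J,S)=\beta|J|-\mathrm{ov}(J)+|S\setminus A(J)|=\sum_{j\in J}(\beta-|A_j|)+|S\cup A(J)| .$$
Sparsity gives $h(J,S)\ge\beta|J|/2$ for $|J|\le2\tau$, so $f(\emptyset)=0$. Clearly $f$ is integer-valued, and adding an element raises it by 0 or 1. It remains to show that $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$.

If $f(S)$ or $f(T)$ equals $\mu$, this follows from monotonicity and $f\le\mu$. Otherwise let $J$ and $K$ attain the two inner minima. The second expression for $h$ gives
$$h(J,S)+h(K,T)\ge h(J\cup K,S\cup T)+h(J\cap K,S\cap T).$$
The last term is at least $f(S\cap T)$. If $|J\cup K|\le\tau$, the term before it is at least $f(S\cup T)$ by definition. If $\tau<|J\cup K|\le2\tau$, that term exceeds $\mu\geq f(S\cup T)$. ∎

The following uncrossing argument is standard [5].

**Lemma A.1.** *Let $x\in\mathrm{PM}(G)$, let $\mathcal L$ be a maximal laminar family of tight sets, and let $d$ vanish outside the support of $x$. If $d(\partial S)=0$ for all $S\in\mathcal L$, then $d(\partial S)=0$ for all tight $S$.*

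*Proof:* Say that two sets *cross* if they meet and neither contains the other. Suppose that some tight $S$ has $d(\partial S)\ne0$, and choose one that crosses the fewest members of $\mathcal L$. By maximality, it crosses some $T\in\mathcal L$.

If $|S\cap T|$ is odd, let $(S',S'')=(S\cap T,S\cup T)$. Otherwise let $(S',S'')=(S\setminus T,T\setminus S)$. In either case both sets are odd, and for some edge set $R$,
$$\chi_{\partial S}+\chi_{\partial T}=\chi_{\partial S'}+\chi_{\partial S''}+2\chi_R .$$
Evaluating at $x$ shows that $S'$ and $S''$ are tight and that $x(R)=0$. Evaluating at $d$ then gives $d(\partial S')+d(\partial S'')\ne0$.

By laminarity, every member of $\mathcal L$ that crosses $S'$ or $S''$ also crosses $S$, while $T$ crosses neither. This contradicts the choice of $S$. ∎
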